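# The minimax price of misleading edges in generalized fused regression

Claude

*Autonomous unpublished manuscript*

**Abstract** A prior graph describes a regression vector through three numbers: the size of its support, the number of its connected groups of equal non-zero coefficients, and the number of misleading edges, which join unequal coefficients. We characterize their joint effect on high-dimensional estimation, for every graph, by a combinatorial quantity $m$ that we call the budgeted leaf number. Consider the linear model with a well-conditioned sub-Gaussian design, and fix a budget for each of the three numbers. No estimator has worst-case squared error of smaller order than $m/(n\log p)$. A single estimator attains the order $(1+m)\log^3p/n$ once this quantity is small, with $m$ now evaluated at doubled budgets for the support and the misleading edges. It is a generalized fused lasso on a rewired graph, selected by validation from a list computed in polynomial time. Both bounds extend to logistic regression with bounded coefficient norm, the lower one when $n$ is at least the support budget. In the linear model, it follows that a connected graph tolerates any number of misleading edges, at polylogarithmic cost, exactly when its spanning trees have only polylogarithmically many leaves.

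**Keywords** Fused lasso · Generalized linear models · Graph misspecification · Minimax rates

## 1 Introduction

Networks are often used to tell a regression method which covariates should have equal effects. The fused lasso (Tibshirani et al. 2005) does this along a chain, the clustered lasso (She 2010) on a clique, and the generalized fused lasso on an arbitrary graph. A network supplied by an expert will contain errors, so it matters how much these errors cost.

Viallon et al. (2016) studied this question for a fixed number $p$ of covariates. They showed that the adaptive generalized fused lasso behaves asymptotically like an estimator of $s_0$ parameters, where $s_0$ counts the connected groups of equal non-zero coefficients. Misleading edges leave $s_0$ unchanged and are therefore free in the limit. Their simulations pointed the other way: misleading edges were costly, and the clique, although asymptotically optimal, selected variables no better than the lasso. They left high-dimensional and non-asymptotic theory open.

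Later work bounds the error through other features of the coefficient vector. Graph-structured sparsity (Hegde et al. 2015) exploits connectedness, but its sample size is at least the support size. Bounds for total variation estimators involve the number of misleading edges and spectral quantities (Hütter and Rigollet 2016). For direct observations with at most $k$ misleading edges, Fan and Guan (2018) obtained upper and lower bounds that differ by the average degree. They also obtained matching bounds for classes in which edges are weighted by effective resistance. Xu et al. (2020) reached the rate $k\log(1+p/k)/n$ in regression on any connected graph. These results do not determine the rate when the support size, $s_0$ and $k$ are all bounded. In an example of Sect. 4, the support size, $k$ and the resistance-weighted count are all of order $p$, while the effective dimension is three.

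In this work we determine this rate for every graph, up to logarithmic factors and an enlargement of two of the budgets, under the design and curvature conditions of Sect. 3. The main step is combinatorial. From the graph alone we compute a list of orderings of the covariates. Every coefficient vector is piecewise constant along one of them, with a number of jumps controlled by the same quantity that gives the minimax lower bound. A fused lasso built on these orderings then adapts to all three budgets.

Turning a spanning tree into a chain is a known device (Cesa-Bianchi et al. 2013; Padilla et al. 2018), as is the use of random trees and Haar bases (Sharpnack et al. 2013). Our contribution is the choice of the tree, and the proof that a large number of jumps forces a large minimax error.

Section 2 defines the estimator and Sect. 3 states the results. Section 4 evaluates them on particular graphs. Proofs are in the Appendix.

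## 2 The rewired fused lasso in generalized linear models

### 2.1 Models, loss functions and parameter classes

We observe an even number $n$ of independent copies of $(\mathbf x,Y)$, with $\mathbf x\in\mathbb R^p$ and $p\ge4$. Given $\mathbf x$, the response has density
$$\exp\{y\,\mathbf x^T\beta^*-b(\mathbf x^T\beta^*)\}$$
with respect to a fixed measure. The linear model has $b(z)=z^2/2$ and the logistic model has $b(z)=\log(1+e^z)$. Let $\mathcal L(\beta)$ and $\mathcal L'(\beta)$ be the averages of $b(\mathbf x_i^T\beta)-Y_i\mathbf x_i^T\beta$ over the first and second halves of the sample. The Euclidean norm is written $\|\cdot\|$.

The prior is a simple graph $G=(V,E)$ on $V=\{1,\dots,p\}$, not necessarily connected. For $\beta\in\mathbb R^p$, let $\mathcal A$ be its support and $p_0(\beta)=|\mathcal A|$. A *group* is a maximal connected set on which $\beta$ is constant and non-zero. The number of groups, $s_0(\beta)$, is the complexity used by Viallon et al. (2016). An edge is *misleading* if its ends carry different coefficients, and $k_0(\beta)$ is the number of such edges. We study the classes
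$$\Theta(q,s,k)=\{\beta:\ p_0(\beta)\le q,\ s_0(\beta)\le s,\ k_0(\beta)\le k\}.$$

A *star packing* is a family of disjoint, non-empty, connected subsets of $V$, called *pieces*. Each piece is labelled as a *center* or a *leaf*, and every leaf must be adjacent to some center. The packing *covers* the vertices of its pieces, and *cuts* every edge that leaves a piece.

**Definition** The *budgeted leaf number* $m(q,s,k)$ is the largest number of pieces in a star packing that covers at most $q$ vertices, has at most $s$ centers and cuts at most $k$ edges. For $0<\eta\le1$ we set
$$m_\eta(\beta)=\eta^{-1}\,m\big((1+\eta)p_0(\beta),\ s_0(\beta),\ (1+\eta)k_0(\beta)\big).$$

Leaves matter because they can be added to a group or set to zero, independently of each other, without creating new groups.

### 2.2 Orderings of the covariates

Let $G^+$ be $G$ with an extra vertex $0$ joined to all the others, and put $\beta_0=0$. Given $\alpha_1,\alpha_2>0$, assign capacity $\alpha_1$ to the new edges and $\alpha_2$ to the edges of $G$. We write $\operatorname{cap}$ for total capacity.

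Two vertices belong to the same *class* if no cut of capacity at most 1 separates them. Let $Z_0$ be the class of $0$. Delete $Z_0$ and contract each remaining class. The components of the resulting graph, viewed as subsets of $V$, are called *blocks*. Every edge of $G^+$ leaving a block ends in $Z_0$. A block is *light* if these edges have total capacity at most $1/2$, and *heavy* otherwise.

We use the following known fact. Suppose that the vertices of a graph with rational capacities are partitioned, and that every cut splitting a part has capacity at least 1. Then one can compute in polynomial time a distribution on forests, each connecting every part, under which each edge $e$ appears with probability at most $2\operatorname{cap}(e)$. This combines the factor 2 guarantee of Goemans and Williamson (1995), relative to the cut relaxation of the Steiner forest problem, with the convex decomposition of Carr and Vempala (2002). By Carathéodory's theorem, the number of forests can be taken to be at most the number of edges plus one.

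An ordering is drawn as follows.

1. Draw such a forest $F$ in $G^+$, the parts being the classes.
2. Fix a set $T\subset E$ that forms a spanning tree of each block once the classes are contracted.
3. Give each block an *exit*. For a light block, this is a fixed edge from the block to $0$. For a heavy block, it is an edge leaving the block, drawn with probability proportional to capacity.
4. The union of $F$, $T$ and the exits connects $G^+$. Traverse a spanning tree of this union depth first from $0$, and list $V$ in order of first visit, as $\pi(1),\dots,\pi(p)$.

Only marginal probabilities will matter, so we generate all the random choices from one uniform variable by inversion. The law of $\pi$ is then supported on $O(p^2)$ orderings. Let $\alpha_1$ and $\alpha_2$ range over the powers of two in $[p^{-2},216p]$, and let $\mathcal O$ be the union of the supports of these $O(\log^2p)$ laws. The list $\mathcal O$ depends only on $G$, has $O(p^2\log^2p)$ elements, and is computable in polynomial time.

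### 2.3 The penalty

Choose $L$ with $2p\le 2^L<4p$. For an ordering $\pi$, write
$$\tilde\beta=(\beta_{\pi(1)},\dots,\beta_{\pi(p)},0,\dots,0)\in\mathbb R^{2^L},\qquad J_\pi(\beta)=\#\{t\le p:\tilde\beta_t\ne\tilde\beta_{t+1}\}.$$
For each dyadic interval $I\subset\{1,\dots,2^L\}$ of length at least two, with left half $I^-$, set
$$\Omega_I(\beta)=|I|^{-1/2}\sum_{t\in I^-}|\tilde\beta_t-\tilde\beta_{t+|I|/2}|,\qquad \operatorname{pen}_\pi(\beta)=\sum_I\Omega_I(\beta).$$
This is a weighted generalized fused lasso penalty. Its graph is a subgraph of a hypercube and has $O(p\log p)$ edges. Differences with the padding zeros provide its lasso terms.

Let $\hat\beta_\pi$ be a minimizer of $\mathcal L+\lambda\operatorname{pen}_\pi$, or zero if there is none. The *rewired fused lasso* $\hat\beta$ is the vector among $\{\hat\beta_\pi:\pi\in\mathcal O\}$ with the smallest value of $\mathcal L'$.

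## 3 Theoretical results

We work under the following conditions, for some $K\ge1$.

- **A1** For every unit vector $v$, $\mathbb E(\mathbf x^Tv)^2\ge1/K$ and $\mathbb E\exp\{(\mathbf x^Tv)^2/K\}\le2$.
- **A2** The function $b$ is twice continuously differentiable on $\mathbb R$, with $0<b''\le K$.
- **A3** Either $b''\ge1/K$ everywhere, or $\|\beta^*\|\le K$.

The linear model satisfies **A2–3** for every $\beta^*$, and the logistic model does so when $\|\beta^*\|\le K$. Below, $c$ and $C$ are positive constants that depend at most on $K$ and $b$. In particular, they never depend on the graph.

We begin with the lower bound.

**Theorem 1** *Assume **A1–2**, and let $m=m(q,s,k)\ge1$. There are $\Delta>0$ and a set $\mathcal H\subset\Theta(q,s,k)\cap\{0,\Delta\}^p$ with the following property. For any estimators $\check\beta$ of $\beta^*$ and $\check{\mathcal A}$ of its support $\mathcal A$, each of the inequalities*
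$$\|\check\beta-\beta^*\|^2\ge\frac{c\,m}{n\log p},\qquad|\check{\mathcal A}\,\triangle\,\mathcal A|\ge\frac{c\,m}{n\Delta^2\log p}$$
*holds with probability at least $1/7$ for some $\beta^*\in\mathcal H$. If $n\ge q$, all vectors of $\mathcal H$ have norm at most 1.*

The vectors of $\mathcal H$ have a single non-zero value. The bound therefore persists when the number of distinct values is known to be small.

The next theorem is the core of the paper. It shows that star packings are the only obstruction to describing a vector by few jumps.

**Theorem 2** *For every graph $G$, every $\beta\in\mathbb R^p$ and every $\eta\in(0,1]$, one of the $O(\log^2p)$ laws of Sect. 2.2 satisfies*
$$\mathbb E\,J_\pi(\beta)\le2650\,m_\eta(\beta).$$
*In particular, $J_\pi(\beta)\le2650\,m_\eta(\beta)$ for some $\pi\in\mathcal O$.*

It yields an oracle inequality, which also covers coefficients that are only approximately equal.

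**Theorem 3** *Assume **A1–3** and take $\lambda=C_0\sqrt{\log p/n}$, for a suitable $C_0$ depending on $K$ and $b$. Let $\beta^\circ\in\mathbb R^p$ and $\eta\in(0,1]$ be such that*
$$\varepsilon^2:=\|\beta^\circ-\beta^*\|^2+\{1+m_\eta(\beta^\circ)\}\frac{\log^3p}{n}\le c.$$
*Then, with probability at least $1-1/p$,*
$$\|\hat\beta-\beta^*\|^2\le C\varepsilon^2.$$
*On the same event, if the non-zero coefficients of $\beta^*$ are at least $\Delta$ in absolute value, the set $\{j:|\hat\beta_j|>\Delta/2\}$ differs from the support in at most $4C\varepsilon^2/\Delta^2$ elements.*

Take $\beta^\circ=\beta^*$ and $\eta=1$. In the linear model, the minimax squared error over $\Theta(q,s,k)$, in probability, then lies between the orders
$$\frac{m(q,s,k)}{n\log p}\qquad\text{and}\qquad\frac{\{1+m(2q,s,2k)\}\log^3p}{n},$$
provided the latter is small. The estimator uses none of $q,s,k,\eta$, and $n$ may be far smaller than the support size.

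The function $m$ can jump as the budgets grow. It can do so only rarely, so that for most budgets no enlargement is needed.

**Corollary 1** *Fix $G,q,s,k$ and $\delta\in(0,1)$. For all $t\in[1,2]$ outside a set of Lebesgue measure at most $\delta$, the following holds under the conditions **A1–3**. If $\beta^*\in\Theta(tq,s,tk)$ and*
$$r:=\{1+m(tq,s,tk)\}\frac{\log^4p}{\delta n}\le c,$$
*then $\|\hat\beta-\beta^*\|^2\le Cr$ with probability at least $1-1/p$.*

For an orthogonal design, exact segmentation saves two logarithms. In the same setting, rewiring cannot be replaced by a fixed choice of weights on $G$.

**Proposition 1** *Suppose that $y\sim\mathcal N(\beta^*,\mathbf I_p/n)$ is observed.*

*(i) Theorem 1 remains valid, and an estimator computable in polynomial time has risk at most*
$$C\inf_{\beta^\circ,\eta}\Big[\|\beta^\circ-\beta^*\|^2+\{1+m_\eta(\beta^\circ)\}\frac{\log p}{n}\Big].$$

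*(ii) Let $G$ be a chain, so that this bound is $O(\log p/n)$ on $\Theta(p,1,2)$. Every generalized fused lasso on $G$ with deterministic non-negative vertex and edge weights has maximal risk at least $c\sqrt p/n$ on that class.*

Part (ii) is a weighted version of a phenomenon established by Fan and Guan (2018, Theorem 4.2).

## 4 Influence of the provided graph

Let $\ell(G)$ be the largest number of leaves in a spanning tree of $G$.

**Proposition 2** *Let $G$ be connected, and let $q,s\in\{1,\dots,p\}$.*

*(i) We have $\max\{s,\ell(G)\}\le m(p,s,|E|)\le3s+\ell(G)$.*

*(ii) If $G$ is $d$-edge-connected, its degrees lie in $[3,D]$ and $k\ge D$, then*
$$c\min(q,k/D)\le m(q,s,k)\le\min(q,2k/d).$$

Part (i) identifies when the fixed-$p$ conclusion of Viallon et al. (2016) survives in high dimension. Consider the linear model on a sequence of connected graphs. The rate $s_0\operatorname{polylog}(p)/n$ is attainable regardless of the number of misleading edges if and only if $\ell(G)$ is polylogarithmic in $p$. Chains and cycles have this property. Graphs of minimum degree at least three do not.

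Part (ii) describes the opposite regime. When $d$ and $D$ are comparable, as for tori and cliques, each misleading edge costs about $1/D$ parameters, until the cost reaches the support size. The number of groups plays no role. On a clique, a vector with $q\le p/2$ non-zero coefficients has at least $q(p-q)$ misleading edges, so $m$ is of order $q$. The clique thus gains at most logarithmic factors over plain sparsity, whatever the estimator. This agrees with the simulations of Viallon et al. (2016).

In general all three budgets are needed. Take a chain on $q\ge3$ vertices and a clique on $5q$ vertices, and join each chain vertex to its own clique vertex. The indicator of the chain has $(p_0,s_0,k_0)=(q,1,q)$. A packing that covers at most $2q$ vertices and meets the clique cuts at least $3q$ edges. Within the chain, a center has at most two leaves. Hence
$$m(2q,1,2q)\le3.$$
Removing any one of the budgets $(q,1,q)$ raises $m$ to at least $\lfloor q/3\rfloor$:

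- Without the bound on groups, take $\lfloor q/3\rfloor$ chain vertices as centers.
- Without the bound on the support, take the same vertices as leaves and the rest of the graph as a center.
- Without the bound on misleading edges, take a star inside the clique.

Each misleading edge also has effective resistance at least $1/3$, because one of its ends has degree at most three. A guarantee based on any two budgets, or on the resistance-weighted count, therefore involves an effective dimension of order $p$. Theorem 3 gives an error of order $\log^3p/n$ in the linear model.

## 5 Discussion

In high dimension, the number of groups is replaced by the number of pieces that could be attached to or detached from the groups within the given budgets. Misleading edges are costly to the extent that they pay for such pieces. The generalized fused lasso can reach the resulting rate, provided that the prior graph is used to design the penalty graph.

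Several limitations remain. The logarithmic factors and constants have not been optimized, and we make no claim about performance at small sample sizes. The bounds need not match at the exceptional budgets of Corollary 1. For support recovery, the lower bound concerns one least favourable signal level. For logistic regression with bounded norm, optimality is established only when $n\ge q$. Finally, Proposition 1(ii) does not cover data-dependent weights.

## Appendix

We use the following theorem of Bankevich and Karpov (2012, Theorem 1), referred to as (BK). A connected simple graph with at least two vertices, $N$ of which have degree different from two, has a spanning tree with at least $(N-2)/4+2$ leaves.

### Proof of Theorem 1

Take a star packing that attains $m$. By the pigeonhole principle, there are $N\ge m/\{2\log_2(2p)\}$ pieces $S_1,\dots,S_N$ with the same label and with sizes in a common range $[t,2t)$. Let $W$ be the union of all centers if these pieces are leaves, and $W=\varnothing$ otherwise. Put $\Delta^2=1/(2K^2nt)$ and
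$$\mathcal H=\Big\{\Delta\Big(\mathbf 1_W+\sum_{i=1}^N\omega_i\mathbf 1_{S_i}\Big):\ \omega\in\{0,1\}^N\Big\}.$$
For each of these vectors, every group contains a center and every misleading edge is cut by the packing. Thus $\mathcal H\subset\Theta(q,s,k)$. Their squared norms are at most $q\Delta^2\le q/n$.

By **A1–2**, the Kullback–Leibler divergence between the samples under $\beta$ and $\beta'$ is at most $nK^2\|\beta-\beta'\|^2/2$. Changing one $\omega_i$ gives a divergence of at most $1/2$, hence a total variation distance of at most $1/2$. Under the uniform prior on $\mathcal H$, each coordinate in $S=\bigcup_iS_i$ is therefore misclassified with probability at least $1/4$.

The number of errors in $S$ has mean at least $|S|/4$ and never exceeds $|S|$. With probability at least $1/7$, it is thus at least
$$|S|/8\ge Nt/8=N/(16K^2n\Delta^2).$$
This proves the second inequality. The first follows by thresholding $\check\beta$ at $\Delta/2$, since each error then contributes at least $\Delta^2/4$ to the squared loss. ∎

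### Proof of Theorem 2

The case $\beta=0$ is trivial. Otherwise write $p_0,s_0,k_0$ for the three numbers of $\beta$, and set
$$m=m\big((1+\eta)p_0,\ s_0,\ (1+\eta)k_0\big).$$
Call a star packing *admissible* if it respects these three budgets. Taking the groups as centers shows that $1\le s_0\le m\le p$.

Let $p'=\max(\eta p_0,1/2)$ and $k'=\max(\eta k_0,1/2)$. The grid contains values
$$\alpha_1\in[54m/p',108m/p'),\qquad\alpha_2\in[54m/k',108m/k').$$
Let $\partial\beta$ be the set of edges of $G^+$ whose ends carry different values. Then
$$w:=\operatorname{cap}(\partial\beta)=\alpha_1p_0+\alpha_2k_0\le216m/\eta.\tag{1}$$
Since numbers of edges are integers, this choice also has the following property.

(P) *A set of edges of $G^+$ with capacity at most $54m$ contains at most $\eta p_0$ edges at the vertex $0$, and at most $\eta k_0$ edges of $G$.*

A depth-first tour uses each tree edge twice and ends at $0$. Hence $J_\pi(\beta)$ is at most twice the number of edges of $\partial\beta$ among $F$, $T$ and the exits. We bound these contributions in turn.

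*Step 1: the forest and the heavy exits.* An edge $e$ lies in $F$ with probability at most $2\operatorname{cap}(e)$. It leaves at most one block, so it is a heavy exit with probability at most $2\operatorname{cap}(e)$. The expected contribution is at most $4w$.

*Step 2: the light exits.* The exit of a light block belongs to $\partial\beta$ only if the block meets $\mathcal A$. Suppose that $N$ light blocks meet $\mathcal A$, and let $B$ be their union. We show that
$$N\le2(m+w).\tag{2}$$

Call the components of $G[\mathcal A\cap B]$ *inner sets*, and those of $G[\mathcal A\setminus B]$ *outer sets*. Each inner set lies in one block, so there are at least $N$ inner sets. The adjacency graph of all these sets is bipartite between inner and outer sets.

An outer set adjacent to an inner set contains a vertex of $Z_0$ but not the vertex $0$. Its boundary in $G^+$ therefore has capacity greater than 1. Each edge of this boundary either belongs to $\partial\beta$ or leaves one of the $N$ blocks, and no edge joins two outer sets. There are thus at most $w+N/2$ such outer sets.

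Take a rooted spanning tree in each component of the adjacency graph. An inner set of degree at least two in this forest has an outer set as a child. So at least $N/2-w$ inner sets have degree at most one.

If (2) fails, select $m+1$ of them, and declare those of degree one to be leaves. In each component of $G[\mathcal A]$, what remains after removing these leaves is non-empty and connected. Declare it a center. The selected sets of degree zero are among the centers, so this star packing has at least $m+1$ pieces.

It covers $p_0$ vertices and has at most $s_0$ centers. Apart from misleading edges, it cuts only edges that leave the blocks of the selected sets. These have capacity at most $(m+1)/2$. By (P) the packing is admissible, which contradicts the definition of $m$. This proves (2).

*Step 3: the edges of $T$, reduction to a minor.* Suppose that $T\cap\partial\beta$ has at least $27m$ edges, and select exactly $27m$ of them. Their ends lie in $r\le54m$ classes, all different from $Z_0$. Mark these classes and $Z_0$.

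We separate the marked classes by successive cuts, in the manner of Gomory and Hu (1961). Start with the single region $V\cup\{0\}$. While a region contains two marked classes, split it along a cut of $G^+$ of capacity at most 1 that separates them. Such a cut splits no class. After $r$ splits, each region contains exactly one marked class, and the edges between regions have capacity at most $r$. By (P), at most $\eta k_0$ edges of $G$ join different regions, and at most $\eta p_0$ vertices lie outside the region of $0$.

Delete from $G$ the misleading edges and the edges between regions, and call the resulting components *atoms*. The vector $\beta$ is constant on each atom. Keep all non-zero atoms, and also the zero atoms that contain an end of a selected edge. The latter lie outside the region of $0$. The kept atoms therefore cover at most $(1+\eta)p_0$ vertices, and at most $(1+\eta)k_0$ edges of $G$ leave a kept atom.

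Let $\Gamma$ be the simple graph on the kept atoms in which adjacency is inherited from $G$. Each group is a connected union of kept atoms, and each kept zero atom is adjacent to a group. Hence $\Gamma$ has at most $s_0$ components. It has two further properties.

(a) *The selected edges give $27m$ distinct edges of $\Gamma$, which form a forest.* Indeed, map each atom to the marked class of its region. A cycle or a parallel pair of selected edges would map to a closed walk without repeated edges in the contraction of $T$. That contraction is a forest.

(b) *A forest made of one spanning tree for each component of $\Gamma$ has at most $m$ vertices of degree at most one.* In a tree with at least three vertices, merge the internal atoms into a center and take the other atoms as leaves. In a smaller tree, take one atom as a center and the other, if any, as a leaf. This star packing is admissible, and each vertex of degree at most one is one of its pieces.

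*Step 4: the edges of $T$, counting.* Let $U$ be the set of vertices of $\Gamma$ whose degree is not two. By (BK) and (b), $|U|\le4m$. Call the components of $\Gamma-U$ *threads*. A thread is either a path attached to $U$ by exactly two edges, or a cycle that is a component of $\Gamma$.

Fix a forest as in (b). At most $m$ threads contain a vertex of degree at most one in this forest. Every other thread is a path that lies in the forest together with its two attaching edges. Viewed as edges on $U$, these threads form a forest, so there are at most $4m$ of them. Altogether there are at most $5m$ threads.

By (a), at most $4m$ selected edges have both ends in $U$. At most $10m$ join $U$ to a thread.

To count the others, divide each thread into maximal runs of consecutive atoms with the same value. A selected edge inside a thread lies at the boundary of a non-zero run. The first and last runs of a path account for at most two such edges, which gives at most $10m$ in total. Any other non-zero run has no neighbour with the same value, and so is a whole group. These runs account for at most $2s_0\le2m$ edges.

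There are thus at most $26m$ selected edges, a contradiction. Hence $|T\cap\partial\beta|<27m$.

Combining the three contributions with (1) gives
$$\mathbb EJ_\pi(\beta)\le2\{4w+2(m+w)+27m\}\le2650\,m/\eta.\qquad∎$$

### Proof of Theorem 3

Given Theorem 2, the argument follows the scheme of Negahban et al. (2012). Fix $\pi\in\mathcal O$ with $J:=J_\pi(\beta^\circ)\le2650\,m_\eta(\beta^\circ)$, and write $\Omega=\operatorname{pen}_\pi$. If the constant in the hypothesis is small enough, then $\|\beta^\circ-\beta^*\|\le1$ and $n$ exceeds any required multiple of $\log p$. Below, "with high probability" means with probability at least $1-1/(10p)$.

*The penalty.* The Haar coefficient of $\tilde u$ on a dyadic interval $I$ is at most $\Omega_I(u)$ in absolute value. As $\tilde u$ vanishes on the second half of $\{1,\dots,2^L\}$, its coefficient on the constant vector equals its coefficient on the largest interval. Let $\mathcal V\subset\mathbb R^p$ consist of the $2^L$ orthonormal Haar vectors, restricted to the first $p$ positions and reindexed by $\pi$. These vectors have norm at most 1, and Parseval's identity gives
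$$|g^Tu|\le2\,\Omega(u)\max_{v\in\mathcal V}|g^Tv|\qquad\text{for all }g,u\in\mathbb R^p.\tag{3}$$

At each of the $L$ scales, $\tilde\beta^\circ$ is non-constant on at most $J$ intervals, and these are disjoint. Since $\Omega_I(u)\le\|\tilde u_I\|$, all such intervals together contribute at most $L\sqrt J\|u\|$ to $\Omega(u)$. On the other intervals, $\Omega_I(\beta^\circ+u)=\Omega_I(u)$. Hence
$$\Omega(\beta^\circ+u)-\Omega(\beta^\circ)\ge\Omega(u)-2L\sqrt J\,\|u\|.\tag{4}$$

*The gradient.* Write
$$\mathcal L(\beta^\circ+u)-\mathcal L(\beta^\circ)=g^Tu+R(u),\qquad g=\nabla\mathcal L(\beta^\circ),$$
so that $R$ is convex and non-negative. By **A2**, the conditional log moment generating function of $Y-b'(\mathbf x^T\beta^*)$ at $t$ is at most $Kt^2/2$. Moreover,
$$|b'(\mathbf x^T\beta^\circ)-b'(\mathbf x^T\beta^*)|\le K|\mathbf x^T(\beta^\circ-\beta^*)|.$$
It follows that $\|\mathbb Eg\|\le C\varepsilon$. It also follows that, for $\|v\|\le1$, $g^Tv$ is an average of independent variables with bounded sub-exponential norm. For $C_0$ large enough, Bernstein's inequality gives $\max_{v\in\mathcal V}|(g-\mathbb Eg)^Tv|\le\lambda/4$ with high probability. By (3),
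$$g^Tu\ge-C\varepsilon\|u\|-\lambda\Omega(u)/2\qquad\text{for all }u.\tag{5}$$

*The curvature.* For a unit vector $v$, let
$$\varphi_v(\mathbf x)=\chi(\mathbf x)\min\{(\mathbf x^Tv)^2,\tau^2\}.$$
Here $\chi=1$ if $b''\ge1/K$ everywhere, and $\chi=\mathbb I(|\mathbf x^T\beta^\circ|\le\tau)$ otherwise. By **A1**, **A3** and the Cauchy–Schwarz inequality, a sufficiently large constant $\tau$ ensures that $\mathbb E\varphi_v\ge1/(2K)$ for all $v$.

The remainder $b(z+h)-b(z)-hb'(z)$ increases with $|h|$ on each side of zero, and $b''$ is bounded below on $[-2\tau,2\tau]$. Writing $\mathbb P_n$ for the average over the first half of the sample, we obtain
$$R(\rho v)\ge c\rho^2\,\mathbb P_n\varphi_v\qquad(0\le\rho\le1).\tag{6}$$

Let $\mathcal S=\{v:\|v\|=1,\ \lambda\Omega(v)\le c_1\}$. Symmetrization, the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) and (3) give
$$\mathbb E\sup_{v\in\mathcal S}|\mathbb P_n\varphi_v-\mathbb E\varphi_v|\le C\,\frac{c_1}{\lambda}\sqrt{\frac{\log p}{n}}.$$
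Choose the constant $c_1$ so that this is at most $1/(8K)$. Since $0\le\varphi_v\le\tau^2$, the bounded differences inequality shows that $\mathbb P_n\varphi_v\ge1/(4K)$ on $\mathcal S$ with high probability. Thus, for a constant $\kappa>0$, we have $R(\rho v)\ge\kappa\rho^2$ for all $v\in\mathcal S$ and $\rho\le1$.

*The error for the chosen ordering.* Let $Q=\mathcal L+\lambda\Omega$. We have $\lambda L\sqrt J\le C\varepsilon$. By (4) and (5), every unit vector $v$ satisfies
$$Q(\beta^\circ+\rho v)-Q(\beta^\circ)\ge R(\rho v)+\rho\{\lambda\Omega(v)/2-C_1\varepsilon\}$$
for a constant $C_1$. Take $\rho=2C_1\varepsilon/\kappa$. For $\varepsilon$ small enough, $\rho\le1$ and $C_1\varepsilon<c_1/2$. The right-hand side is then positive: for $v\in\mathcal S$ by the curvature bound, and for $v\notin\mathcal S$ because the term in braces is positive. By convexity, $Q$ has a minimizer and $\|\hat\beta_\pi-\beta^\circ\|\le\rho$.

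*Validation.* Condition on the first half of the sample. The vectors $u=\hat\beta_{\pi'}-\beta^\circ$, for $\pi'\in\mathcal O$, are then fixed, and there are $O(p^3)$ of them. Define $g'$ and $R'$ from $\mathcal L'$ as above. Each of the following bounds holds for all these vectors with high probability:
$$|g'^Tu|\le C\varepsilon\|u\|,\qquad R'(u)\le C\|u\|^2,\qquad R'(u)\ge\kappa\min(\|u\|^2,\|u\|).$$
The first two follow from Bernstein's inequality and $b''\le K$. The third follows from (6) and Hoeffding's inequality, together with convexity when $\|u\|>1$.

Since $\mathcal L'(\hat\beta)\le\mathcal L'(\hat\beta_\pi)$, the vector $\hat u=\hat\beta-\beta^\circ$ satisfies
$$\kappa\min(\|\hat u\|^2,\|\hat u\|)\le C\varepsilon\|\hat u\|+C\varepsilon^2.$$
For small $\varepsilon$ this forces $\|\hat u\|\le C\varepsilon$, and so $\|\hat\beta-\beta^*\|\le C\varepsilon$. The five events used fail with total probability less than $1/p$. Finally, each selection error contributes at least $\Delta^2/4$ to $\|\hat\beta-\beta^*\|^2$. ∎

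### Proof of Corollary 1

The function $h(t)=\log_2\{1+m(tq,s,tk)\}$ is non-decreasing, with values in $[0,\log_2(1+p)]$. For $\eta=\delta/\{2\log_2(1+p)\}$,
$$\int_1^2\{h(t+2\eta)-h(t)\}\,dt\le2\eta\log_2(1+p)=\delta.$$
Outside a set of measure at most $\delta$, we therefore have $h((1+\eta)t)\le h(t)+1$. For such $t$, every $\beta^*\in\Theta(tq,s,tk)$ satisfies $m_\eta(\beta^*)\le2\{1+m(tq,s,tk)\}/\eta$. Apply Theorem 3 with $\beta^\circ=\beta^*$. ∎

### Proof of Proposition 1

(i) The proof of Theorem 1 applies with $K=1$.

For the upper bound we use the following result of Birgé and Massart (2001). Let subspaces $S$ carry weights $x_S\ge0$ with $\sum_S e^{-x_S}\le1$. Then least squares penalized by a large enough multiple of $(\dim S+x_S)/n$ has risk at most
$$C\inf_S\{\operatorname{dist}^2(\beta^*,S)+(1+\dim S+x_S)/n\}.$$

For $\pi\in\mathcal O$ and $B\subset\{1,\dots,p\}$, take the subspace of vectors whose jumps along $\pi$ lie in $B$. It has dimension $|B|$. Give it the weight $1+\log|\mathcal O|+|B|\log p$. The summability condition holds because $(1+1/p)^p\le e$, and Theorem 2 gives the stated bound. For each $\pi$ the penalty is affine in the number of jumps, so the minimizer is found by dynamic programming.

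(ii) By scaling, take $n=1$ and write $y=\beta^*+\xi$. Let $w_j$ and $w_{j,j+1}$ be the weights, for the loss $\frac12\|y-\beta\|^2$. The optimality conditions for the estimate $\check\beta$ read
$$\check\beta_j-\beta_j^*=\xi_j-w_jr_j-f_j+f_{j-1}.$$
Here $r_j\in\operatorname{sign}(\check\beta_j)$, $f_j\in w_{j,j+1}\operatorname{sign}(\check\beta_j-\check\beta_{j+1})$, $f_0=f_p=0$, and $\operatorname{sign}(0)=[-1,1]$. Let $W$ be the largest edge weight.

First let $\beta^*$ equal $\Delta$ at one end $j$ of an edge of weight $W$, and zero elsewhere. As $\Delta\to\infty$, the error at $j$ eventually equals $\xi_j$ minus a constant that is at least $W$. By Fatou's lemma, the maximal risk is at least $W^2$. We may therefore assume that $W^2\le\sqrt p$.

Now let $\beta^*=\Delta\mathbf 1_V$. As $\Delta\to\infty$, eventually every $r_j$ equals 1. The sum of the errors over an interval $I$ of length $\lceil\sqrt p\rceil$ is then within $2W\le2|I|^{1/2}$ of $\sum_{j\in I}(\xi_j-w_j)$. This Gaussian variable exceeds $3|I|^{1/2}$ in absolute value with probability bounded away from zero. When it does, the squared error on $I$ is at least 1. Summing over disjoint intervals and applying Fatou's lemma gives the bound $c\sqrt p$. ∎

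### Proof of Proposition 2

(i) For the lower bound, take either $s$ singletons as centers, or the leaves of a spanning tree as leaves and its internal vertices as one center.

For the upper bound, contract the pieces of a star packing and attach each leaf to one center. This gives at most $s$ disjoint stars. Join them into one tree by successively adding at most $s-1$ shortest paths. Each path destroys at most two leaves. Expanding the pieces and extending the result to a spanning tree of $G$ does not reduce the number of leaves. The packing thus has at most $\ell(G)+2(s-1)$ leaves and at most $s$ centers.

(ii) At least $d$ edges leave each piece other than $V$, and an edge leaves at most two pieces. This gives the upper bound.

Let $t=\lfloor\min(q,k/D)\rfloor\ge1$. A singleton shows that $m\ge1$, so assume that $t\ge4$. Take a connected set of $\lfloor t/4\rfloor$ vertices, together with three neighbours of each. The induced graph is connected and has at most $t$ vertices, at least $\lfloor t/4\rfloor$ of which have degree three or more. By (BK) it has a spanning tree with at least $\lfloor t/4\rfloor/4$ leaves. The corresponding star packing has one center, covers at most $q$ vertices and cuts at most $Dt\le k$ edges. ∎
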